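\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{questions}{Questions}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title[The optimal stability of normalized persistence curves]{Normalized Persistence Curves: The Optimal Bottleneck Constant Is of Order $\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A normalized persistence curve is a weighted sum of the indicator functions of the bars of a persistence diagram, with absolute weights adding up to one. Chung and Lawson introduced these curves and showed that normalization can improve stability in the $L^1$-norm. We determine, up to absolute constants, how far this improvement can go. First, we prove that no normalized curve is Lipschitz for the bottleneck distance on all finite diagrams, however its weights depend on the diagram. On diagrams with at most $n$ points the constant is at least of order $\log\log n$, and for the $p$-Wasserstein distance on all finite diagrams it is at least of order $\log(1+p)$. Second, we construct one curve that attains both bounds. Its weights must depend on the whole diagram: if one normalizes a fixed nonvanishing function of birth and death, the best constants are of order $\log n$ and $p$. Finally, we show that the best bottleneck constant of an entropy-based curve on diagrams with at most $n$ points is of order $\log n\,\log\log n$.
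\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Topological data analysis describes a data set by its persistence diagram, and the stability theorem \cite{CEH} guarantees that a uniformly small change of the filtering function moves the diagram only slightly in the bottleneck distance $W_\infty$. Before a diagram is passed to a learning algorithm, it is usually turned into a function or a vector. One would like this step to keep as much of the guarantee as possible.

The persistence curves of Chung and Lawson \cite{CL} organize many such summaries, and one of their findings is that normalization improves stability. Weighting each bar by its lifespan gives a curve that is not Lipschitz even for the $1$-Wasserstein distance $W_1$ (see also \cite{FA}). Dividing by the total lifespan gives the normalized lifespan curve $\mathbf{sl}$, which is $6$-Lipschitz from $W_1$ to $L^1$ and is the summary recommended in \cite{CL}. For $W_\infty$, their bounds on $\mathbf{sl}$ are linear in the number $n$ of points, or in the ratio $R$ of the range of the filtration to the shortest allowed lifespan. They ask what happens for $W_p$ \cite[Q5]{CL}. Their definition allows the weight of a bar to be an arbitrary function of the bar \emph{and the diagram}, so one may hope that a better choice of weights is bottleneck stable with no condition at all.

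Our main result is that no such choice exists, although one can come very close. For finite diagrams and the $L^1$-norm on curves, the smallest $W_p$-Lipschitz constant of a normalized curve is of order
\[
\log\bigl(2+\min\{p,\ \log n,\ \log R\}\bigr).
\]
The lower bound allows signed and discontinuous weights, and it uses only disjoint bars with integer endpoints. The upper bound is attained by one explicit curve, which does not depend on $p$, $n$ or $R$. We also determine the best constant for two related classes. If the weights come from a fixed nonvanishing function of birth and death, as they do for $\mathbf{sl}$, it is of order $\min\{p,\log n,R\}$. For the entropy-based curves of \cite{CL} and the bottleneck distance on diagrams with at most $n$ points, it is of order $\log n\,\log\log n$.

Earlier stability analyses treat summaries with a prescribed formula. These include the entropy summary function \cite{AGS}, Gaussian persistence curves \cite{CHLP}, weighted linear representations \cite{DP}, and landscapes and rank functions \cite{ST}. We know of no earlier lower bound that applies to all normalized curves. The closest results come from other fields. Epasto, Mahdian, Mirrokni and Zampetakis \cite{EMMZ} construct, from sorted coordinates, a soft-max function on $\mathbb R^n$ with $\ell_p\to\ell_1$ Lipschitz constant $O(\min\{p,\log n\})$ at fixed additive accuracy, and they prove that $\log n$ is necessary for $p=\infty$. Braga, Gartland, Lancien, Motakis, Perneck\'a and Schlumprecht \cite{BGL} prove that support-preserving maps from the unit sphere of $\ell_\infty^n$ to that of $\ell_1^n$ are not equi-uniformly continuous; see \cite{CCW} for maps of nonzero degree. These obstructions do not carry over directly. In our problem a change of weight is charged in proportion to the length of the bar, as in the weighted distance of Kumabe and Yoshida \cite{KY}, and a curve can escape by moving its weight to short bars. Our construction shows that this lowers $\log n$ to $\log\log n$. The lower bound takes two devices from \cite{BGL}: averaging over permutations, and staircases whose steps grow geometrically in size. The new ingredient is an argument that makes the losses at many different scales add up.

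Section~\ref{sec:background} fixes notation, and Section~\ref{sec:framework} defines the curves and states the results. In Section~\ref{sec:lower} we prove the general lower bound. In Section~\ref{sec:explicit} we construct the optimal curve and treat the two related classes. Section~\ref{sec:conclusion} discusses limitations and lists open questions.

\section{Background}\label{sec:background}

A \textbf{persistence diagram} is a finite multi-set $D$ of points $(b,d)\in\mathbb R^2$ with $b<d$, possibly empty. We identify $(b,d)$ with the \textbf{bar} $[b,d)$, whose length $d-b$ is its \textbf{lifespan}, and we write $\chi_{[b,d)}$ for its indicator function. Sums over $D$ count multiplicities.

A \textbf{matching} of $C$ and $D$ pairs some points of $C$ bijectively with some points of $D$, and pairs every other point with a point of the diagonal. For $1\le p\le\infty$, the distance $W_p(C,D)$ is the minimum, over matchings, of the $\ell_p$-norm of the list of $\ell_\infty$-distances between paired points. If $C$ and $D$ have at most $n$ points each, then
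\begin{equation}\label{eq:compare}
W_\infty(C,D)\le W_p(C,D)\le (2n)^{1/p}\,W_\infty(C,D).
\end{equation}

For $n\in\{2,3,\dots,\infty\}$ and $2\le R<\infty$, let $\cD(n,R)$ be the set of diagrams with at most $n$ points, all satisfying $0\le b<d\le R$ and $d-b\ge1$. Let $\cD(n,\infty)$ be the set of all diagrams with at most $n$ points, with no restriction on position or lifespan. After an affine change of the filtration parameter, the class $\cD_{M,m,q}$ of \cite{CL} is $\cD(\infty,R)$ with $R=(M-m)/q$. For a map $F$ from diagrams to $L^1(\mathbb R)$, put
\[
\Lip_p(F;n,R)=\sup\left\{\frac{\|F(C)-F(D)\|_1}{W_p(C,D)}\ :\ C\ne D\in\cD(n,R)\right\}.
\]
Logarithms are natural unless a base is shown, $u_+=\max\{u,0\}$, and $\log_+u=(\log u)_+$. The letter $A$ denotes an absolute constant that may change between occurrences. We write $f\asymp g$ if $g/A\le f\le Ag$, which includes the case that both sides are infinite.

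\section{The Normalized Curve Framework}\label{sec:framework}

We recall the two families introduced in \cite[Section 5]{CL}.

\begin{definition}
Let $\phi(D;b,d)$ be a real function such that $\Phi(D)=\sum_{(b,d)\in D}|\phi(D;b,d)|$ is positive for every nonempty $D$, and put $w_D(b,d)=\phi(D;b,d)/\Phi(D)$. The \textbf{normalized curve} of $\phi$ is
\[
N_\phi(D)=\sum_{(b,d)\in D}w_D(b,d)\,\chi_{[b,d)}.
\]
If $\phi\ge0$, the \textbf{entropy-based curve} of $\phi$ is
\[
E_\phi(D)=-\sum_{(b,d)\in D}w_D(b,d)\log w_D(b,d)\,\chi_{[b,d)},
\]
where $0\log0=0$. Both curves vanish on the empty diagram. We call $\phi$ \textbf{diagram-independent} if it is a function of $(b,d)$ alone; it is then nonzero whenever $b<d$.
\end{definition}

\begin{example}
The choice $\phi=d-b$ gives $\mathbf{sl}$. Start from the single bar $[0,1)$ and add $n-1$ bars of length $1/(n-1)$ disjoint from it. The diagram moves by at most $1/(2n-2)$ in $W_\infty$, while $\mathbf{sl}$ drops from $1$ to $1/2$ on $[0,1)$. So the linear dependence on $n$ in \cite{CL} cannot be improved for this curve.
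\end{example}

The following theorem describes what can be gained by changing $\phi$.

\begin{theorem}\label{thm:main}
For all $p\in[1,\infty]$, $n\in\{2,3,\dots,\infty\}$ and $R\in[2,\infty]$,
\[
\inf_\phi\ \Lip_p(N_\phi;n,R)\asymp\log\bigl(2+\min\{p,\log n,\log R\}\bigr).
\]
One normalized curve $N^*$ satisfies the upper bound for all $p,n,R$. In particular, no normalized curve is $W_\infty$-Lipschitz on the set of all diagrams.
\end{theorem}

On a bounded filtration range the failure of the Lipschitz property is very mild, even with no restriction on the number of bars or on how short they are.

\begin{corollary}\label{cor:modulus}
Let $\omega_\phi(\varepsilon)$ be the supremum of $\|N_\phi(C)-N_\phi(D)\|_1$ over diagrams with all bars in $[0,1]$ and $W_\infty(C,D)\le\varepsilon$. For $0<\varepsilon\le1/3$ we have $\inf_\phi\omega_\phi(\varepsilon)\asymp\varepsilon\log\log(1/\varepsilon)$, and $N^*$ satisfies the upper bound.
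\end{corollary}

The next two results concern the related classes. Table~\ref{tab:results} compares them with Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:independent}
For $p,n,R$ as in Theorem~\ref{thm:main}, the infimum of $\Lip_p(N_\phi;n,R)$ over diagram-independent $\phi$ is $\asymp\min\{p,\log n,R\}$.
\end{theorem}

\begin{theorem}\label{thm:entropy}
For every integer $n\ge3$, $\ \inf_{\phi\ge0}\Lip_\infty(E_\phi;n,\infty)\asymp\log n\,\log\log n$.
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Curves} & $W_\infty$ on $\cD(n,\infty)$ & $W_\infty$ on $\cD(\infty,R)$ & $W_p$ on $\cD(\infty,\infty)$\\\hline
$\mathbf{sl}$, bounds of \cite{CL} & $O(n)$ & $O(R)$ & at most $6$ for $p=1$\\\hline
Best diagram-independent & $\log n$ & $R$ & $p$\\\hline
Best normalized & $\log\log n$ & $\log\log R$ & $\log p$\\\hline
Best entropy-based & $\log n\,\log\log n$ & -- & --\\\hline
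\end{tabular}
\medskip
\caption{Lipschitz constants for large $n$, $R$ and $p$. The last three rows give exact orders. A dash marks a case not treated here.}
\label{tab:results}
\end{table}

\section{Analysis of Curves with Arbitrary Weights}\label{sec:lower}

In this section we prove the lower bound in Theorem~\ref{thm:main}. We will build a diagram with $m$ stages, each much shorter than the previous one. Stage $j$ has a parameter $\tau_j$, and increasing it forces the longest bars of that stage to capture the weight not captured by earlier stages. The captured weight rises from below $1/m$ to a constant, so somewhere its logarithmic derivative is of order $\log m$. The first lemma shows that all stages can be brought to such a point at once.

\begin{lemma}\label{lem:stages}
Let $m\ge16$ and $\ell_1,\dots,\ell_m\ge m^2$ be integers, and put $\eta=m^{-2}$. Suppose that $u_1,\dots,u_m:\Z^m\to[0,2]$ satisfy, for all $\tau,\tau'\in\Z^m$ and all $j$,
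\begin{itemize}
\item[(H1)] $\sum_i\ell_i\,|u_i(\tau)-u_i(\tau')|\le K\|\tau-\tau'\|_\infty$;
\item[(H2)] $|u_j(\tau)-u_j(\tau')|\le\eta$ if $\tau$ and $\tau'$ agree in their first $j$ coordinates;
\item[(H3)] $u_j(\tau)\le\eta$ if $\tau_j\le0$;
\item[(H4)] $u_1(\tau)+\dots+u_j(\tau)\ge1-2m\eta$ if $\tau_j\ge\ell_j$.
\end{itemize}
Then $K\ge\frac14\log(m/8)-2/m$.
\end{lemma}

\begin{proof}
Condition (H2) does not control the increments of $u_j$ over unit steps, so we first smooth. Let $\xi_j$ be uniform on $\{0,\dots,\ell_j-1\}$ and $\sigma_j$ uniform on $\{0,1\}$, all independent. A superscript $(j)$ on $\xi$ or $\sigma$ means that the $j$-th coordinate is replaced by $0$. With $e_j$ the $j$-th unit vector, define
\[
v_j(\tau)=\E\,u_j(\tau+\xi+\sigma^{(j)}),\qquad g_j(\tau)=\ell_j\bigl(v_j(\tau+e_j)-v_j(\tau)\bigr).
\]
The vector $\bar\sigma=(1,\dots,1)-\sigma$ has the same law as $\sigma$. Conditioning on $\sigma_j$ therefore gives
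\[
g_j(\tau)=\ell_j\,\E\Bigl[(2\sigma_j-1)\bigl(u_j(\tau+\xi+\sigma)-u_j(\tau+\xi+\bar\sigma)\bigr)\Bigr].
\]
Since $\|\sigma-\bar\sigma\|_\infty=1$, (H1) implies
\begin{equation}\label{eq:trace}
\sum_j|g_j(\tau)|\le K\qquad\text{for all }\tau.
\end{equation}
On the other hand, the average over $\xi_j$ telescopes:
\[
g_j(\tau)=\E\Bigl[u_j(\tau+\xi^{(j)}+\sigma^{(j)}+\ell_je_j)-u_j(\tau+\xi^{(j)}+\sigma^{(j)})\Bigr].
\]
Thus $|g_j|\le2$. By (H2), changing the coordinates of $\tau$ after the $j$-th changes $v_j$ by at most $\eta$ and $g_j$ by at most $2\eta$. Moreover,
\[
\E\,u_i(\tau+\xi+\sigma)=v_i(\tau)+\frac{g_i(\tau)}{2\ell_i}\le v_i(\tau)+\eta,
\]
so (H3) and (H4) give
\begin{equation}\label{eq:ends}
v_j(\tau)\le\eta\ \text{ if }\tau_j=-\ell_j,\qquad \sum_{i\le j}v_i(\tau)\ge1-3m\eta\ \text{ if }\tau_j=\ell_j.
\end{equation}

We now choose $\tau_1,\tau_2,\dots$ in turn. Write $\tau^{[j]}=(\tau_1,\dots,\tau_j,0,\dots,0)$, $\alpha_j=v_j(\tau^{[j]})$ and $\lambda=\frac12\log(m/8)$. Suppose that $\tau_1,\dots,\tau_{j-1}$ have been chosen, where $j\le m$, and that $\sum_{i<j}\alpha_i<1/2$. Put
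\[
f(r)=v_j(\tau_1,\dots,\tau_{j-1},r,0,\dots,0)+1/m.
\]
By \eqref{eq:ends}, $f(-\ell_j)\le2/m$ and $f(\ell_j)\ge1-3m\eta-(1/2+m\eta)\ge1/4$. Hence some integer $r\in[-\ell_j,\ell_j)$ satisfies
\[
f(r+1)/f(r)\ge(m/8)^{1/(2\ell_j)}\ge1+\lambda/\ell_j.
\]
Taking $\tau_j=r$, we obtain $g_j(\tau^{[j]})\ge\lambda(\alpha_j+1/m)$.

Stop at the first $J$ for which $\sum_{j\le J}\alpha_j\ge1/2$ or $J=m$. In both cases $\sum_{j\le J}(\alpha_j+1/m)\ge1/2$. By \eqref{eq:trace},
\[
K\ge\sum_{j\le J}g_j(\tau^{[J]})\ge\sum_{j\le J}\bigl(g_j(\tau^{[j]})-2\eta\bigr)\ge\frac\lambda2-\frac2m.\qedhere
\]
\end{proof}

For real $Q\ge3$, let $\cI_Q$ be the finite set of diagrams that consist of at most $Q$ pairwise disjoint bars with integer endpoints in $[0,Q]$. The next result allows the total weight to vary between $1$ and $2$, which will be needed for entropy-based curves.

\begin{theorem}\label{thm:lower}
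Let $F(D)=\sum_{(b,d)\in D}w_D(b,d)\chi_{[b,d)}$ for $D\in\cI_Q$, where the real numbers $w_D(b,d)$ satisfy $1\le\sum_{(b,d)\in D}|w_D(b,d)|\le2$ for all nonempty $D$. Then there are $C,D\in\cI_Q$ with
\[
W_\infty(C,D)\le1\qquad\text{and}\qquad\|F(C)-F(D)\|_1\ge\tfrac1{32}\log\log Q-3.
\]
\end{theorem}

\begin{proof}
Let $L$ be the maximum of $\|F(C)-F(D)\|_1$ over pairs in $\cI_Q$ with $W_\infty(C,D)\le1$. Put $K=L+2$ and $m=\lfloor(\log Q)^{1/8}\rfloor$. It suffices to prove $L\ge\frac14\log(m+1)-3$. This is immediate if $m<16$ or $K+2>m$, so we assume $m\ge16$ and $K+2\le m$. Set
\[
B=m^3,\qquad\eta=m^{-2}\ge(K+2)/B,\qquad\ell_j=B^{m+2-j}\quad(1\le j\le m+2).
\]

\smallskip\noindent\emph{Step 1: groups of bars.}
For $1\le j\le m$, the \emph{heights of stage $j$} are the $B^2-B$ multiples of $\ell_{j+2}$ in $(\ell_{j+1},\ell_j]$. Add one final height $\ell_{m+1}$, and list all heights as $\zeta_1>\dots>\zeta_G$, where $G=m(B^2-B)+1$. To the height $\zeta_g$ we attach a \emph{group} of $B^g$ indices. The total number of indices is $\nu\le B^{G+1}$, and
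\[
\nu\ell_1\le B^{G+m+2}\le B^{mB^2}=\exp(3m^7\log m)\le\exp(m^8)\le Q.
\]
For $x\in\{0,\dots,\ell_1\}^\nu$, let $D(x)$ consist of the bars $[(i-1)\ell_1,(i-1)\ell_1+x_i)$ with $x_i>0$. Then $D(x)\in\cI_Q$ and $W_\infty(D(x),D(x'))\le\|x-x'\|_\infty$.

\smallskip\noindent\emph{Step 2: symmetrization.}
Let $\hat w_i(x)$ be the absolute value of the weight of the $i$-th bar of $D(x)$, with $\hat w_i(x)=0$ if $x_i=0$. The integral of $|F(D(x))|$ over $[(i-1)\ell_1,i\ell_1)$ is $x_i\hat w_i(x)$. Joining $x$ to $x'$ by $\|x-x'\|_\infty$ steps of $\ell_\infty$-length one, we obtain
\[
\sum_i|x_i\hat w_i(x)-x_i'\hat w_i(x')|\le L\|x-x'\|_\infty.
\]
As in \cite[Lemma 4.3]{BGL}, let $w_i(x)$ be the average of $\hat w_{\pi(i)}(\pi x)$ over all permutations $\pi$, where $(\pi x)_{\pi(i)}=x_i$. The last inequality remains true for $w$. In addition, $w_i(x)=0$ if $x_i=0$, we have $w_i(x)=w_{i'}(x)$ if $x_i=x_{i'}$, and $1\le\sum_iw_i(x)\le2$ for $x\ne0$. By the triangle inequality,
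\begin{equation}\label{eq:weighted}
\sum_ix_i\,|w_i(x)-w_i(x')|\le K\|x-x'\|_\infty.
\end{equation}
The \emph{weight} of a set of groups is the sum of $w_i$ over their indices.

\smallskip\noindent\emph{Step 3: a family of staircases.}
Call the group of height $\ell_j$ the \emph{head} of stage $j$, and call the other groups of that stage its \emph{steps}. For $\tau\in\Z^m$, define a vector $x(\tau)$ that is constant on each group, as follows. Each head, and the final group, has length equal to its height. A step of stage $j$ with height $\zeta$ has length
\[
\min\bigl\{\zeta,\ \max\{\ell_j-\tau_j,\ \ell_{j+1}\}\bigr\}.
\]
Thus a positive $\tau_j$ opens a gap just below the head of stage $j$. All lengths in stage $j$ lie in $[\ell_{j+1},\ell_j]$, and $\|x(\tau)-x(\tau')\|_\infty\le\|\tau-\tau'\|_\infty$.

We claim that a set $S$ of groups of stage $j$ has weight at most $\eta$ at $x(\tau)$, provided that no two of them are consecutive and the length of each $g\in S$ differs from that of $g+1$ by at most $\ell_{j+2}$. Indeed, let $x'$ be obtained by giving each $g\in S$ the length of $g+1$. At $x'$, the weight of $g$ is $1/B$ times the weight of $g+1$, so $S$ has weight at most $2/B$. By \eqref{eq:weighted}, the weights of $S$ at $x(\tau)$ and at $x'$ differ by at most $K\ell_{j+2}/\ell_{j+1}=K/B$. This proves the claim.

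The claim applies to the steps of stage $j$ with odd $g$, and also to those with even $g$. Hence
\begin{equation}\label{eq:steps}
\text{for every $\tau$, the steps of any one stage have weight at most $2\eta$.}
\end{equation}

\smallskip\noindent\emph{Step 4: the hypotheses of Lemma~\ref{lem:stages}.}
Let $u_j(\tau)$ be the weight of the head of stage $j$ at $x(\tau)$. Then (H1) follows from \eqref{eq:weighted}. If $\tau$ and $\tau'$ agree in their first $j$ coordinates, then $\|x(\tau)-x(\tau')\|_\infty\le\ell_{j+1}$. So \eqref{eq:weighted} gives $|u_j(\tau)-u_j(\tau')|\le K/B$, which implies (H2). If $\tau_j\le0$, the claim applies to the head of stage $j$, and this is (H3).

Finally, let $\tau_j\ge\ell_j$. The groups up to and including the head of stage $j$ have length at least $\ell_j$, and all later groups have length at most $\ell_{j+1}$. After the later groups are set to zero, the earlier ones have weight at least $1$. By \eqref{eq:weighted}, their weight at $x(\tau)$ is at least $1-K/B\ge1-\eta$. Removing the steps of stages $1,\dots,j-1$ by \eqref{eq:steps} gives (H4).

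Lemma~\ref{lem:stages} now yields $L\ge\frac14\log(m/8)-2/m-2\ge\frac14\log(m+1)-3$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:modulus}]
Comparing the single bar $[0,1)$ with the empty diagram shows that $\Lip_p(N_\phi;n,R)\ge2$. If $3\le Q\le\min\{e^p,n,R\}$ and $Q$ is finite, then $\cI_Q\subset\cD(n,R)$. By \eqref{eq:compare}, the pair given by Theorem~\ref{thm:lower} has $W_p(C,D)\le2e$. Therefore
\[
\Lip_p(N_\phi;n,R)\ge\frac1{2e}\Bigl(\frac1{32}\log\log Q-3\Bigr).
\]
We take the supremum over such $Q$, if there are any, and combine the two bounds.

For the corollary, take $Q=1/\varepsilon$ and apply Theorem~\ref{thm:lower} to $F(D)(t)=N_\phi(\varepsilon D)(\varepsilon t)$. This gives $\omega_\phi(\varepsilon)\ge\varepsilon\bigl(\frac1{32}\log\log(1/\varepsilon)-3\bigr)$. A single bar of length $\varepsilon$ gives $\omega_\phi(\varepsilon)\ge\varepsilon$.
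\end{proof}

\section{Explicit Curves and Matching Bounds}\label{sec:explicit}

All weights in the upper bounds depend only on lifespans. For $x\in[0,\infty)^\nu$ and $v\in\mathbb R^\nu$, write $\|v\|_x=\sum_ix_i|v_i|$.

Fix $C\ne D$ and a matching that attains $W=W_p(C,D)$, and number its pairs $1,\dots,\nu$. Let $(b_i(s),d_i(s))$, $0\le s\le1$, move at constant speed from the $C$-end to the $D$-end of the $i$-th pair. Put $x_i(s)=d_i(s)-b_i(s)$. Then $x_i(s)>0$ for $0<s<1$, and the constant velocity $z=x'(s)$ satisfies $\|z\|_p\le2W$. We call this the \textbf{interpolation} from $C$ to $D$. In this section, a prime denotes the derivative in $s$.

\begin{lemma}\label{lem:path}
Let $V:[0,\infty)^\nu\setminus\{0\}\to\mathbb R^\nu$ be bounded and continuous, and suppose that $v(s)=V(x(s))$ is differentiable outside a finite set. Put $\Gamma(s)=\sum_iv_i(s)\chi_{[b_i(s),d_i(s))}$, with $\Gamma(s)=0$ if $x(s)=0$. If
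\[
\|v'(s)\|_{x(s)}+2W\sum_i|v_i(s)|\le M
\]
outside a finite set, then $\|\Gamma(1)-\Gamma(0)\|_1\le M$.
\end{lemma}

\begin{proof}
The path $\Gamma$ is continuous in $L^1$, including at an endpoint where $x=0$, because $V$ is bounded. Since $\|\chi_{[b,d)}-\chi_{[\tilde b,\tilde d)}\|_1\le|b-\tilde b|+|d-\tilde d|$, we have
\[
\|\Gamma(s+h)-\Gamma(s)\|_1\le\|v(s+h)-v(s)\|_{x(s)}+2W|h|\sum_i|v_i(s+h)|.
\]
So the upper speed of $\Gamma$ is at most $M$ outside a finite set, and the mean value inequality applies.
\end{proof}

\subsection{An optimal normalized curve}\label{subsec:optimal}

We scan the bars from longest to shortest in blocks of doubling size, and stop where the lifespan drops noticeably from one block to the next. Looking for a scale at which a counting function grows slowly is familiar from region-growing arguments for graphs; see e.g.\ \cite{Sey}. Here the stopping is fractional, so that it varies continuously with the diagram.

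\begin{definition}\label{def:optimal}
Let $0\ne x\in[0,\infty)^\nu$, and let $x_1^*\ge x_2^*\ge\cdots$ be its coordinates in decreasing order, followed by zeros. For $k\ge0$, put
\[
y_k=2^{-k}\sum_{2^k\le i<2^{k+1}}x_i^*.
\]
Whenever $y_k>0$, put
\[
\theta_k=\min\Bigl\{1,\,3\Bigl(1-\frac{y_{k+1}}{y_k}\Bigr)\Bigr\},\qquad a_k=\log\frac{y_0}{y_k},\qquad q_k=2+3\log(1+a_k),
\]
\[
h_k=\theta_k^{q_k},\qquad S_k=\prod_{j<k}(1-h_j),\qquad\pi_k=S_kh_k.
\]
If also $\theta_k>0$, put
\[
c_k=\max\{y_{k+1},\tfrac23y_k\},\qquad\rho_{k,i}=(\min\{x_i,y_k\}-c_k)_+,\qquad Z_k=\sum_i\rho_{k,i},\qquad\mu_k=\rho_k/Z_k.
\]
Let $\kappa$ be the least $k$ with $\theta_k=1$, and define
\[
w(x)=\sum_{k\le\kappa}\pi_k\mu_k,
\]
omitting the terms with $\theta_k=0$. The curve $N^*(D)$ has weights $w(x)$, where $x$ lists the lifespans of $D$.
\end{definition}

The index $\kappa$ exists because $\theta_k=1$ for the last $k$ with $y_k>0$. We have $\sum_{k\le\kappa}\pi_k=1$, and $S_k=0$ for $k>\kappa$. The next lemma shows that $Z_k>0$, so $w(x)$ is a probability vector. It vanishes on zero coordinates, is unaffected by appending zeros, and gives equal weights to equal coordinates. Hence $N^*$ is a normalized curve.

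\begin{example}
If $y_1\le\frac23y_0$, then $\kappa=0$, and the weights are proportional to $(x_i-\frac23\max_jx_j)_+$. Larger $k$ are used only when several bars are nearly as long as the longest one.
\end{example}

\begin{lemma}\label{lem:static}
Let $k\le\kappa$ and $\theta_k>0$, and let $I_k$ be the support of $\rho_k$. Then
\begin{itemize}
\item[(i)] $2^k\le\nu$, $\ a_k\le k/2$, and $y_k\ge y_0/\nu$;
\item[(ii)] $\#I_k\le4\cdot2^k$ and $\sum_{i\in I_k}x_i\le6\cdot2^ky_k$;
\item[(iii)] $Z_k\ge2^k\theta_ky_k/3$ and $\|\mu_k\|_x\le6y_k$.
\end{itemize}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{k\le\kappa}S_k\theta_k^{q_k-1}\le6.
\end{equation}
\end{lemma}

\begin{proof}
For $j<\kappa$ we have $y_{j+1}>\frac23y_j$, so $y_j\le(3/2)^{k-j}y_k$ for $j\le k$. Also $y_k>0$ forces $2^k\le\nu$. This gives (i).

If $i\in I_k$, then $x_i>y_{k+1}\ge x^*_{2^{k+2}-1}$. So $x_i$ is among the $2^{k+2}-1$ largest coordinates, and their sum is
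\[
\sum_{j\le k+1}2^jy_j\le2^ky_k\Bigl(2+\sum_{j\le k}(3/4)^{k-j}\Bigr)\le6\cdot2^ky_k.
\]
This gives (ii). Every $\rho_{k,i}$ is at most $y_k-c_k=\theta_ky_k/3$. Equality holds for at least $2^k$ indices, because $x^*_{2^k}\ge y_k$. This gives the bound on $Z_k$ and shows $\mu_{k,i}\le2^{-k}$, so (iii) follows from (ii).

In \eqref{eq:sum}, the terms with $\theta_k\ge1/2$ add up to at most $2\sum_k\pi_k=2$. If $\theta_k<1/2$, then $k<\kappa$, and $\Delta_k=a_{k+1}-a_k$ satisfies $\theta_k=3(1-e^{-\Delta_k})$. Hence $\theta_k\le3\Delta_k$ and $\Delta_k<1/5$. Since $3\log2>2$,
\[
\theta_k^{q_k-1}\le\frac{\theta_k}{(1+a_k)^2}\le\frac{18}5\Bigl(\frac1{1+a_k}-\frac1{1+a_{k+1}}\Bigr).
\]
As $a_k$ is nondecreasing and $a_0=0$, these terms add up to at most $18/5$.
\end{proof}

To discard scales smaller than the perturbation, put $\gamma_\delta(y)=\min\{1,(y/\delta-1)_+\}$ for $\delta>0$, put $\gamma_0=1$, and define
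\[
w^\delta(x)=\sum_{k\le\kappa}\gamma_\delta(y_k)\pi_k\mu_k.
\]
Thus $w^0=w$, and Lemma~\ref{lem:static}(iii) gives
\begin{equation}\label{eq:cutoff}
\|w(x)-w^\delta(x)\|_x\le12\delta.
\end{equation}

\begin{lemma}\label{lem:derivative}
For $\delta\ge0$, the map $w^\delta$ is continuous at every $x\ne0$. Along an interpolation with $\|z\|_p\le\varepsilon$, it is differentiable outside a finite set of $s$, where it satisfies
\[
\|(w^\delta)'\|_x\le A\,\varepsilon\log\bigl(2+\min\{p,a\}\bigr).
\]
Here $a=\max\{a_k:k\le\kappa,\ y_k>\delta\}$, with $a=0$ if this set is empty.
\end{lemma}

\begin{proof}
Fix $x\ne0$ and let $l$ be the last index with $y_l>0$. Near $x$ we have $\theta_l=1$, so $w^\delta=\sum_{k\le l}\gamma_\delta(y_k)S_kh_k\mu_k$. The scalar factors are continuous. The vector $\mu_k$ is bounded, and it is continuous where $\theta_k>0$, while $h_k=0$ where $\theta_k=0$. This proves continuity.

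Remove finitely many points from $(0,1)$ so that the order of the $x_i(s)$ is constant on each remaining interval. The $y_k$ are then affine on each interval. Remove finitely many more so that each comparison in the definitions of $\theta_k,c_k,\rho_k,\gamma_\delta(y_k)$, and of $y_k$ with $y_{k+1}$ and with $0$, has a constant outcome. On each interval, $\kappa$ and the sets $I_k$ are constant and $w^\delta$ is smooth. Terms with $\theta_k=0$ or $y_k\le\delta$ vanish identically there. All sums below run over the other $k\le\kappa$.

By H\"older's inequality, $|y_k'|\le2^{-k/p}\varepsilon$. Hence $|\rho_{k,i}'|\le2\varepsilon$ on $I_k$. By Lemma~\ref{lem:static}, $\|\rho_k'\|_x\le12\cdot2^ky_k\varepsilon$ and $|Z_k'|\le8\cdot2^k\varepsilon$, so
\begin{equation}\label{eq:mu}
\|\mu_k'\|_x\le\frac{\|\rho_k'\|_x+\|\mu_k\|_x|Z_k'|}{Z_k}\le\frac{180\,\varepsilon}{\theta_k}.
\end{equation}
Next, $|\theta_k'|\le6\cdot2^{-k/p}\varepsilon/y_k$ and $|q_k'|\le6\varepsilon/y_k$. Using $\theta_k|\log\theta_k|\le1$, we obtain
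\begin{equation}\label{eq:h}
y_k|h_k'|\le6\,\varepsilon\,\theta_k^{q_k-1}\bigl(q_k2^{-k/p}+1\bigr).
\end{equation}
The product rule gives
\[
\pi_k'=S_kh_k'-\sum_{j<k}S_jh_j'\,h_k\prod_{j<i<k}(1-h_i).
\]
For fixed $j$, the numbers $h_k\prod_{j<i<k}(1-h_i)$ with $k>j$ add up to at most $1$. Since $y_k\le y_j$ for $k>j$, it follows that
\begin{equation}\label{eq:pi}
\sum_k|\pi_k'|\,\|\mu_k\|_x\le6\sum_ky_k|\pi_k'|\le12\sum_jS_jy_j|h_j'|.
\end{equation}
If $\delta>0$, the derivative of $\gamma_\delta(y_k)$ has absolute value at most $\varepsilon/\delta$ and vanishes when $y_k>2\delta$. So these derivatives contribute at most $12\varepsilon$ in total. Combining this with \eqref{eq:mu}, \eqref{eq:h}, \eqref{eq:pi} and \eqref{eq:sum}, we find
\[
\|(w^\delta)'\|_x\le12\varepsilon+\varepsilon\sum_kS_k\theta_k^{q_k-1}\bigl(252+72\,q_k2^{-k/p}\bigr)\le A\varepsilon\Bigl(1+\max_kq_k2^{-k/p}\Bigr),
\]
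where an empty maximum is $0$. We always have $q_k\le2+3\log(1+a)$. For finite $p$ we also have $1+a_k\le1+k/2\le(1+p)(1+k/(2p))$, and hence
\[
q_k2^{-k/p}\le2+3\log(1+p)+\frac{3k}{2p}\,2^{-k/p}\le3+3\log(1+p).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let $C\ne D$ have at most $n$ points each, with all lifespans in $[\lambda_-,\lambda_+]$, and let $W=W_p(C,D)$. Then
\[
\|N^*(C)-N^*(D)\|_1\le A\,W\log\Bigl(2+\min\Bigl\{p,\ \log n,\ \log_+\frac{2\lambda_+}{\max\{\lambda_-,W\}}\Bigr\}\Bigr).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:path} to $V=w^\delta$ with $\delta=W$. By \eqref{eq:cutoff}, $\Gamma(0)$ and $\Gamma(1)$ are within $12W$ of $N^*(C)$ and $N^*(D)$. By Lemma~\ref{lem:derivative} with $\varepsilon=2W$, it remains to bound $a$ for $0<s<1$.

Since $\nu\le2n$, we have $a\le\kappa/2\le\frac12\log_2(2n)\le1+\log n$. Since $y_0\le\lambda_+$ and only $y_k>W$ are counted, we also have $a\le\log_+(\lambda_+/W)$. This gives the third bound when $W\ge\lambda_-/2$.

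If $W<\lambda_-/2$, no point is matched to the diagonal, so $x_i(s)\ge\lambda_-$ for all $i$. For $1\le k\le\kappa$ we have $x^*_{2^k}\ge y_k>0$, and therefore $y_k\ge\frac23y_{k-1}\ge\frac23x^*_{2^k}\ge\frac23\lambda_-$. Hence $a\le\log(2\lambda_+/\lambda_-)$.
\end{proof}

The upper bound in Theorem~\ref{thm:main} follows, taking $\lambda_-=1$ and $\lambda_+=R$ when $R$ is finite. For Corollary~\ref{cor:modulus}, take $\lambda_+=1$ and note that $W\log(2+\log(2/W))$ is increasing on $(0,1]$. Both results are now proved.

\subsection{Diagram-independent weights}

The upper bound below is the usual estimate for a power map. The lower bound is in the spirit of the logarithmic bound of \cite{EMMZ}.

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
For the upper bound, take $\phi=(d-b)^\alpha$ with $\alpha\ge1$, so that the weights are $v_i=x_i^\alpha/\|x\|_\alpha^\alpha$. Along an interpolation,
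\[
x_iv_i'=\alpha v_iz_i-\alpha x_iv_i\,\frac{\sum_jx_j^{\alpha-1}z_j}{\|x\|_\alpha^\alpha}.
\]
H\"older's inequality gives
\begin{equation}\label{eq:power}
\|v'\|_x\le\alpha\|z\|_\infty+\alpha\|x\|_\infty\frac{\|z\|_\alpha}{\|x\|_\alpha}\le2\alpha\|z\|_\alpha.
\end{equation}
By Lemma~\ref{lem:path}, $N_\phi$ is $(4\alpha+2)$-Lipschitz for $W_\alpha$. The choice $\alpha=p$ gives the bound $Ap$. The choice $\alpha=\log_2(2n)$ gives $A\log n$, since then $W_\alpha\le2W_\infty\le2W_p$ by \eqref{eq:compare}.

For finite $R$, take $\alpha=1$, as in \cite{CL}. If $W_\infty(C,D)\ge1/2$, use that both curves have norm at most $R$. Otherwise the $W_\infty$-interpolation has $1\le x_i\le R$, and the first inequality in \eqref{eq:power} gives $\|v'\|_x\le(1+R)\|z\|_\infty$. In both cases the constant is at most $4R$.

For the lower bound, let $\phi$ be diagram-independent. Let $r,H\ge1$ be integers with $2r\le R$, $H\le p$ and $2^H\le n$. Of the bars $[0,r)$ and $[r,2r)$, let $U$ be one with the smaller value of $|\phi|$, and let $V_s$ be the initial part of length $s$ of the other. Put $f(s)=|\phi(V_s)/\phi(U)|$ for $s=1,\dots,r$, and $f(0)=0$. Then $f(r)\ge1$. Let $D_{k,s}$ consist of $U$ and $k$ copies of $V_s$, with $D_{k,0}$ consisting of $U$ alone. On $U$ we have $|N_\phi(D_{k,s})|=1/(1+kf(s))$.

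For $0\le j\le H$, let $s_j$ be the least integer with $f(s_j)\ge2^{-j}$. Then $r\ge s_0\ge\dots\ge s_H\ge1$, so some $j<H$ has $s_j-s_{j+1}\le r/H$. Take $k=2^j$, so that $kf(s_j)\ge1$ and $kf(s_{j+1}-1)<1/2$. The diagrams $D_{k,s_j}$ and $D_{k,s_{j+1}-1}$ belong to $\cD(n,R)$, and their curves differ by at least $1/6$ on $U$. Their $W_p$-distance is at most $k^{1/p}(r/H+1)\le2(r/H+1)$. Hence
\[
\Lip_p(N_\phi;n,R)\ge\frac{r}{12(r/H+1)}\ge\frac{\min\{r,H\}}{24}.
\]
Taking the supremum over admissible $r$ and $H$ completes the proof.
\end{proof}

\subsection{Entropy-based curves}

Repeating every bar $k$ times turns an entropy-based curve into $\log k$ times a nearly normalized curve. This produces the extra logarithm in Theorem~\ref{thm:entropy}.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\phi\ge0$. Comparing $n$ copies of $[0,1)$ with the empty diagram gives $\Lip_\infty(E_\phi;n,\infty)\ge2\log n$, which settles the lower bound for bounded $n$.

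Now let $k=\lfloor\sqrt n\rfloor\ge3$. For $D\in\cI_k$, let $D^{(k)}$ be $D$ with every bar repeated $k$ times. It has at most $n$ points. Copies of a bar have equal weights; let $v_i$ be the total weight of the copies of the $i$-th bar $[b_i,d_i)$. Then
\[
F(D):=\frac{E_\phi(D^{(k)})}{\log k}=\sum_iv_i\Bigl(1+\frac{\log(1/v_i)}{\log k}\Bigr)\chi_{[b_i,d_i)}.
\]
For nonempty $D$ the coefficients are nonnegative and add up to a number in $[1,2]$, because the entropy of $v$ is at most $\log k$. Since $W_\infty(C^{(k)},D^{(k)})\le W_\infty(C,D)$, Theorem~\ref{thm:lower} gives
\[
\Lip_\infty(E_\phi;n,\infty)\ge\Bigl(\frac1{32}\log\log k-3\Bigr)\log k.
\]
This proves the lower bound.

For the upper bound, use the weights $\tilde w=(1-1/n)w+r/n$, where $w$ is given by Definition~\ref{def:optimal} and $r=x/\|x\|_1$. Consider a $W_\infty$-interpolation between diagrams with at most $n$ points, so that $\nu\le2n$ and $\|z\|_\infty\le2W$. We apply Lemma~\ref{lem:path} to $V_i=-\tilde w_i\log\tilde w_i$. We have $\sum_iV_i\le\log(2n)$. For $0<s<1$ we have $\tilde w_i\ge r_i/n>0$, and so, outside a finite set,
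\begin{equation}\label{eq:entropy}
\|V'\|_x\le\sum_ix_i\Bigl(1+\log\frac n{r_i}\Bigr)\Bigl(|w_i'|+\frac{|r_i'|}n\Bigr).
\end{equation}

If $w_i'\ne0$, then $w_i>0$, because $w_i$ is nonnegative. So $i\in I_k$ for some $k\le\kappa$, and Lemma~\ref{lem:static}(i) gives $x_i\ge\frac23y_k\ge2y_0/(3\nu)$. Hence $r_i\ge1/(6n^2)$. By Lemma~\ref{lem:derivative} with $\delta=0$ and $a\le1+\log n$, the terms of \eqref{eq:entropy} containing $w_i'$ add up to at most
\[
\bigl(1+\log(6n^3)\bigr)\,A\,W\log(2+\log n).
\]
For the other terms, $x_i|r_i'|\le r_i(1+\nu r_i)\|z\|_\infty\le6nr_iW$. They therefore add up to at most
\[
6W\sum_ir_i\Bigl(1+\log\frac n{r_i}\Bigr)\le6W\bigl(1+\log n+\log(2n)\bigr).
\]
Lemma~\ref{lem:path} now gives the bound $A\,W\log n\,\log\log n$ for $n\ge3$.
\end{proof}

\section{Limitations and Conclusion}\label{sec:conclusion}

Normalization can make a persistence curve Lipschitz for every finite $p$, but not for $p=\infty$. The linear dependence on $R$ in \cite{CL} is the best possible for diagram-independent weights, and it drops to $\log\log R$ when the weights may use the whole diagram. The weights of $N^*$ need one sort and $O(\log n)$ passes over the lifespans, so they cost $O(n\log n)$ operations.

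These results concern stability alone. We have not optimized the absolute constants, and the lower bound of Theorem~\ref{thm:lower} becomes positive only for extremely large diagrams. The curve $N^*$ gives weight zero to many short bars, and we make no claim about its performance in classification. We close with three questions.

\begin{questions}\leavevmode
\begin{itemize}
\item[Q1] Does $\inf_\phi\Lip_\infty(N_\phi;n,\infty)/\log\log n$ converge, and to what limit?
\item[Q2] What is the optimal $W_p$-Lipschitz constant of an entropy-based curve for finite $p$?
\item[Q3] Normalized curves are bounded by $1$, so our $L^1$ bounds give H\"older bounds of exponent $1/r$ in $L^r$. For $1<r<\infty$, is some normalized curve $(1/r)$-H\"older from $W_\infty$ to $L^r$ on all diagrams with bars in $[0,1]$?
\end{itemize}
\end{questions}

\end{document}
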